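# How Many Zeros Make Non-Negative Matrix Factorization Unique? The Exact Phase Boundary for Random Factors with Rare Zeros

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zeros in the latent factors are what make a non-negative matrix factorization (NMF) unique, but the known conditions do not say how many are needed. The number is determined here for factors with independent random entries and inner dimension $K\to\infty$, when a vanishing fraction of the entries is zero and the outer dimensions are at most polynomial in $K$. The non-zero entries may follow any fixed laws that have an exponential moment and whose supports reach both $0$ and $\infty$. Suppose that a component has on average $aK$ zeros in one factor and $bK$ in the other. An explicit curve in the $(a,b)$ plane separates two behaviors, each holding with probability tending to one. Above the curve the NMF is globally unique. Below it the product has a strictly positive NMF with $K$ components. For equal laws the curve passes through $(1,1)$, which proves in this regime the empirical rule of $K$ zeros per component. The curve also gives the exact rate at which zeros in one factor replace zeros in the other, and it shows that uniqueness extends far beyond the sufficiently scattered condition.**

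***Index Terms*—Non-negative matrix factorization, uniqueness, sparsity, phase transition, sufficiently scattered condition.**

## I. Introduction

### A. Background and Motivation

An NMF writes an $I\times J$ matrix as $S=WH$, with non-negative factors of sizes $I\times K$ and $K\times J$. The $K$ components are read as topics, spectra or parts of objects [1]. This reading is justified only if $S$ has no other NMF with $K$ components, apart from reordering and rescaling.

Uniqueness comes from zeros. If both factors are strictly positive, then $(WA)(A^{-1}H)$ is an NMF for every $A$ near the identity. Huang, Sidiropoulos and Swami [2] found a geometric condition for uniqueness, now called the sufficiently scattered condition (SSC). They showed that it forces $K-1$ zeros in every column of $W$ and every row of $H$. They then drew factors with exponential entries and enough randomly placed zeros to meet this count, and recovered them in every trial.

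The count $K-1$ has since become a rule of thumb [3]. However, it is a necessary condition for a sufficient condition, so it implies neither uniqueness nor non-uniqueness. It also leaves open whether zeros in one factor can stand in for zeros in the other.

This paper settles both questions for the random model of [2], and for a wide class of other entry laws, in the limit of large rank and rare zeros. Theorem 1 gives the exact boundary between uniqueness and non-uniqueness. In that limit, Corollary 1 draws three consequences.

- For two factors with the same law and the same number of zeros, the threshold is $K$ zeros per component in each.
- At least $2K$ zeros per component are needed in total. The best split is proportional to the coefficients of variation of the two laws.
- One factor may have an arbitrarily small multiple of $K$ zeros per component, at an exponential price in the other.

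The proof has to cover all invertible changes of basis, including distant ones. It also has to cope with dependence, since the same entries appear in many of the constraints imposed by the zeros.

Several known ideas are used. Section V-B starts from the summation identity behind [2, Lemma 1]. The Gaussian calculations use Gordon's inequality [12] and its converse for convex problems [13]. Large coordinates are split off as in [14]. Lemma 2 combines a free-energy comparison in the manner of [15] with an interpolation in the number of constraints [16]. The repair step in Appendix E is related to iterated truncation [17] and to the quotient property [18].

### B. Notation

The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius and nuclear norms $\|\cdot\|_F$ and $\|\cdot\|_*$. The sum of the Euclidean norms of the columns of $X$ is $\|X\|_{\rm c}$, and the same sum over rows is $\|X\|_{\rm r}$. We write $y_+=\max(y,0)$, $\mathbf 1$ for the all-ones vector, $e_k$ for a coordinate vector, and $\Delta$ for the probability simplex. The variable $Z$ is standard normal, with density $\varphi$ and distribution function $\Phi$.

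Limits are taken as $K\to\infty$, and "w.h.p." means with probability tending to one. The positive constants $c,C$ depend only on the model and may change from line to line.

## II. Probabilistic Preliminaries

We use symmetrization and contraction [23], the Rosenthal and Paley–Zygmund inequalities, and the following four results.

*Property 1 (Norms):* An $n\times d$ matrix $G$ with independent centered entries, of variance at most $v$ and magnitude at most $M$, satisfies [19]
$$\Pr\{\|G\|\ge C\sqrt{v(n+d)}+s\}\le (n+d)e^{-cs^2/M^2}.$$
If $G$ is $I\times K$ with independent centered entries of bounded fifth absolute moment, and $B$ is a fixed $K\times I$ matrix, then $\mathbb E\|BG\|\le C\sqrt K\|B\|$ [20].

*Property 2 (Gordon [12]):* Let $G_k,z_k,h_k,\nu_k$ be independent standard Gaussian matrices, vectors, vectors and scalars. Let the tuples $x=(x_k)$ and $\lambda=(\lambda_k)$ range over compact sets. For continuous $\psi(x,\lambda)$ put
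$$U=\psi+\sum_k\big(\lambda_k^TG_kx_k+\nu_k\|\lambda_k\|\|x_k\|\big),\qquad V=\psi+\sum_k\big(\|x_k\|z_k^T\lambda_k+\|\lambda_k\|h_k^Tx_k\big).$$
Then
$$\mathbb E\min_x\max_\lambda U\ge\mathbb E\min_x\max_\lambda V,\qquad \mathbb E\max_\lambda\min_xU\le\mathbb E\max_\lambda\min_xV.$$
Gordon's theorem applies because the covariance of $U$ exceeds that of $V$ by
$$\sum_k(\|\lambda_k\|\|\lambda_k'\|-\lambda_k^T\lambda_k')(\|x_k\|\|x_k'\|-x_k^Tx_k')\ge0,$$
which vanishes if $x=x'$ or $\lambda=\lambda'$.

*Property 3 (Vapnik–Chervonenkis [21]):* Fix $n$. Take $I$ i.i.d. vectors in $\mathbb R^K$, where $I/K\to\infty$ and the law may depend on $K$. W.h.p. the empirical and true probabilities of all intersections of $n$ half-spaces differ uniformly by $o(1)$.

*Property 4 (Bounded differences, Bernstein form [22]):* Let $F$ be a function of independent Bernoulli variables whose means add up to $O(K^2)$. Suppose that changing one variable changes $F$ by at most $M$, where $M\ge1$. Then $\Pr\{F\le\mathbb EF-sK^2\}\le e^{-cs^2K^2/M^2}$ for $0<s\le1$.

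## III. Uniqueness of NMF: Known Results

*Definition 1:* The NMF $S=WH$ is *unique* if every NMF of $S$ with $K$ components has the form $(WA)(A^{-1}H)$, with $A$ a positively scaled permutation matrix.

### A. Sufficient Conditions

The conditions of Donoho and Stodden [4] and of Laurberg *et al.* [5] require one factor to contain a scaled $K\times K$ identity matrix. The theorem of [2] removes this requirement. It asks that $\mathrm{cone}(W^T)$ and $\mathrm{cone}(H)$ both contain $\{x:\mathbf 1^Tx\ge\sqrt{K-1}\|x\|\}$, together with a regularity condition.

The SSC is NP-hard to check [2], and has been tested on small random instances by global optimization [6]. It suffices on one factor if a determinant criterion selects the solution [7], but that is a different notion of uniqueness.

### B. Counting Zeros

Krone and Kubjas [8] linearized the problem at a given factorization. They showed that infinitesimal rigidity, which implies local uniqueness, needs at least $K^2-K+1$ zeros in the two factors together.

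Exact boundaries are known for several random convex feasibility problems [9]–[11]. We know of none in the literature for uniqueness in the sense of Definition 1.

## IV. New Results: The Phase Boundary

*Definition 2 (Model):* Fix two probability laws $\mu_1,\mu_2$ on $(0,\infty)$. Each has a finite exponential moment, and a support that contains $0$ and is unbounded. Let $\sigma_1,\sigma_2$ be their coefficients of variation, that is, standard deviation over mean.

All entries of $W$ and $H$ are independent. An entry of $W$ is zero with probability $p$ and is otherwise drawn from $\mu_1$. An entry of $H$ is zero with probability $q$ and is otherwise drawn from $\mu_2$. We assume
$$p,q\to0,\qquad pI/K\to a,\qquad qJ/K\to b,\qquad I,J\le K^{O(1)},$$
with $0<a,b<\infty$.

The ratios $I/K$ and $J/K$ may thus grow arbitrarily slowly. Exponential, gamma and half-normal laws are allowed. Put $u(s)=\mathbb E(Z-s)_+^2$ and
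$$\delta(a,b)=\min_{t\in\mathbb R}\big\{a\,u(t/\sigma_1)+b\,u(-t/\sigma_2)\big\}.\tag{1}$$
The function in braces is strictly convex and tends to infinity as $|t|\to\infty$.

**Theorem 1 (Phase Boundary):** In the model of Definition 2:

1. If $\delta(a,b)>1$, then w.h.p. the NMF $S=WH$ is unique.
2. If $\delta(a,b)<1$, then w.h.p. $S$ has an NMF with $K$ components whose factors are strictly positive. In particular, the NMF is not unique.

*Proof:* See Section V. ■

**Corollary 1:** The boundary $\delta=1$ has the following properties.

1. We have $\delta(a,b)\le(a+b)/2$, with equality exactly when $a/\sigma_1=b/\sigma_2$. In particular, if $\sigma_1=\sigma_2$ and $a=b$, the threshold is $a=1$.
2. For every $b>0$ there is a finite $a_*(b)$ such that $\delta>1$ for $a>a_*(b)$ and $\delta<1$ for $a<a_*(b)$. As $b\to0$,
$$\ln a_*(b)\sim\frac{\sigma_2^2}{2\sigma_1^2\,b}.$$

*Proof:* At $t=0$ the function in (1) equals $(a+b)/2$, and its derivative vanishes exactly when $a/\sigma_1=b/\sigma_2$. For the second claim, take
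$$a_*(b)=\sup_t\frac{1-b\,u(-t/\sigma_2)}{u(t/\sigma_1)}.$$
For $s\ge0$ we have $s^2\le u(-s)\le1+s^2$. So the numerator is positive only for $t<\sigma_2/\sqrt b$. As $b\to0$, it stays bounded away from zero when $t$ is any fixed fraction of that value. Finally, $\ln u(s)\sim-s^2/2$ as $s\to\infty$. ■

*Example 1:* Let $\sigma_1=\sigma_2$, as for exponential entries. Solving the stationarity equation of (1) together with $\delta=1$ gives the curve
$$a=1+\frac{s\,\Phi(s)}{\varphi(s)},\qquad b=1-\frac{s\,\Phi(-s)}{\varphi(s)},\qquad s\in\mathbb R.$$

**TABLE I. Points on the boundary for equal coefficients of variation**

| $a$ | 1 | 1.39 | 1.98 | 4.48 | 11.8 | 37.2 |
|---|---|---|---|---|---|---|
| $b$ | 1 | 0.741 | 0.562 | 0.344 | 0.226 | 0.157 |

For instance, $5K$ zeros per column of $W$ and $0.35K$ zeros per row of $H$ give uniqueness w.h.p. Here $H$ has too few zeros for the SSC, and neither factor contains a scaled identity matrix.

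*Remark 1:* Theorem 1 holds along every sequence $p,q\to0$, so a diagonal argument gives a statement for fixed densities. Given $(a,b)$ off the boundary and $\gamma>0$, there is $p_0>0$ with the following property. For fixed $p,q\in(0,p_0]$ and large $K$, the conclusion has probability at least $1-\gamma$. In this case $I,J=O(K)$. The proof gives no useful value of $p_0$. The densest asymmetric experiment in [2] has $a=4/3$, $b=5/3$ and $\delta\approx1.49$. Its outcome agrees with (1), although $K=30$ and $p=q=0.2$ are not covered by the theorem.

*Remark 2:* For $\sigma_1=\sigma_2$, the same function decides whether two Gaussian clouds of $aK$ and $bK$ points in $\mathbb R^K$ can be separated by a hyperplane [11]. That problem is convex and has $K$ unknowns. The present one is non-convex and has about $K^2$.

## V. Proof of the Phase Boundary

### A. Formulation

Scaling does not affect uniqueness. We therefore let both laws have mean one and write
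$$W_{ik}=\xi_{ik}\,1\{i\notin\mathcal Z_k\}/(1-p).$$
The *values* $\xi_{ik}$ are i.i.d. with law $\mu_1$. The events $\{i\in\mathcal Z_k\}$ have probability $p$ and are independent of each other and of the values.

Let $w_i$ be row $i$ of $W$, and put $g_i=w_i-\mathbf 1$ and $\tilde g_i=(\xi_{ik}-1)_k$. Both vectors are centered, and $\tilde g_i$ does not depend on the zero pattern. The matrices $G_k$ and $\tilde G_k$ have the rows $g_i$ and $\tilde g_i$ for $i\in\mathcal Z_k$. Primes denote the same objects for $H^T$. Each statement about $W$ is also used for $H^T$.

In a pair $(X,Y)$ of $K\times K$ matrices, $X_k$ denotes *column* $k$ of $X$ and $Y_k$ denotes *row* $k$ of $Y$.

*Definition 3:* A quadruple $(X,Y,\alpha,\beta)$, with *allowances* $\alpha,\beta\in\mathbb R^K$, is *admissible* if for every $k$,
$$g_i\cdot X_k+\alpha_k\ge0\quad(i\in\mathcal Z_k),\qquad g'_j\cdot Y_k+\beta_k\ge0\quad(j\in\mathcal Z'_k).$$

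Suppose that $WA\ge0$ and $A^{-1}H\ge0$. Then the off-diagonal parts of $A$ and $A^{-1}$ are admissible, with their column sums and row sums as allowances. To first order at the identity, $Y=-X$ and $\mathbf 1^T(\alpha+\beta)=0$. So the question is whether the total allowance must be positive when $Y\approx-X$. The variable $t$ in (1) is the allowance passed from one factor to the other.

**Lemma 1:** Statements 1 and 2 hold w.h.p. Statements 3 and 4 fail with probability at most $K^{-3}$ for each deterministic choice of $\mathcal R$, $L$ and $k$.

1. For all $k$, $|\mathcal Z_k|=(a+o(1))K$ and $\|G_k\|,\|\tilde G_k\|\le C\sqrt K$. Also, for all $x$,
$$\|(G_k-\tilde G_k)x\|\le o(\sqrt K)\|x\|+C\sqrt K|x_k|.$$
2. For all $i$, $\mathbf 1^Tw_i=(1+o(1))K$. For all $v$,
$$\sum_k\max_{i\in\mathcal Z_k}(g_i\cdot v)^2\le o(K^2)\|v\|^2.$$
3. Let $|\mathcal R|=d\ge\sqrt K$ and $2\le L\le K$. Every $y$ supported on $\mathcal R$ satisfies
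$$\sum_{i\le I}(|g_i\cdot y|-L\|y\|)_+^2\le C(d+I/L)\|y\|^2,$$
and the same holds for $\tilde g_i$.
4. Let $k\notin\mathcal R$, and let $|\mathcal R|=\epsilon K\ge K/\log^3K$ be even. For every $r\in\mathbb R^{\mathcal Z_k}$ there is an $x$ supported on $\mathcal R$ with $\mathbf 1^Tx=0$ and
$$\|x\|\le C\epsilon^{-1/2}\frac{\|r_+\|}{\sqrt K},\qquad \max_i(r-G_kx)_i\le C\epsilon^{-3/2}\frac{\|r_+\|}{\sqrt K}.$$

*Proof:* See Appendix A. ■

For $M\ge1$ let $\ell(y)=\min(y_+,M)$, and define the *loss*
$$\mathcal H=\sum_k\sum_{i\in\mathcal Z_k}\ell(-\tilde g_i\cdot X_k-\alpha_k)+\sum_k\sum_{j\in\mathcal Z'_k}\ell(-\tilde g'_j\cdot Y_k-\beta_k).$$
Given sets $\Omega,\Omega'$ of matrix positions, define a second loss $\hat{\mathcal H}$ as follows. For each $k$, replace the vectors $\tilde g_i$, $i\in\mathcal Z_k$, by a Poisson$(pI)$ number of fresh independent vectors with independent coordinates. Coordinate $l$ is distributed as $\xi_{11}-1$ if $(l,k)\in\Omega$, and as $\sigma_1Z$ otherwise. Treat the primed vectors likewise, using $qJ$, row $k$ of $\Omega'$, and $\sigma_2$.

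**Lemma 2 (Comparison):** Fix $M$ and $C_1$. Let $\mathcal P$ be a set of at most $e^{C_1K^2}$ quadruples. Suppose that all its matrices $X$ agree on $\Omega$ and have entries of magnitude at most $C_1/\sqrt K$ elsewhere. Suppose the same for $Y$ and $\Omega'$. On an event of probability $1-o(1)$ that depends only on the values, uniformly in $\mathcal P,\Omega,\Omega'$,
$$\mathbb E\big[\min_{\mathcal P}\mathcal H\,\big|\,\text{values}\big]=\mathbb E\min_{\mathcal P}\hat{\mathcal H}+o(K^2).$$

*Proof:* See Appendix B. ■

### B. Above the Boundary

**Lemma 3:** There are numbers $\epsilon_K\to0$ for which the following holds w.h.p. Every $x\ne0$ with $Wx\ge0$ has $\mathbf 1^Tx>0$, and $x/\mathbf 1^Tx$ lies within Euclidean distance $\epsilon_K$ of $\Delta$.

*Proof:* See Appendix C. ■

Lemma 3 does not bring a competing change of basis close to a permutation in spectral norm, so we cannot linearize. We need a rigidity statement that tolerates a large error $X+Y$ of simple structure. Let $\mathcal D_\eta$ be the convex hull of the $K\times K$ matrices $U$ of the following three kinds:

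- $\|U\|_*\le\eta K$;
- each column has at most $\eta K$ non-zero entries, and $\|U\|_{\rm c}\le K$;
- each row has at most $\eta K$ non-zero entries, and $\|U\|_{\rm r}\le K$.

This set is preserved when rows or columns are negated or set to zero.

**Proposition 1:** Let $\delta>1$. There is $c_*>0$ such that for every $\gamma>0$ there is $\eta>0$ with the following property. For large $K$, with probability at least $1-\gamma$, every admissible quadruple with zero diagonals, with $X+Y\in3\mathcal D_\eta$, and with
$$m:=\|X\|_{\rm c}+\|Y\|_{\rm r}+\|\alpha\|_1+\|\beta\|_1\le K$$
satisfies $\mathbf 1^T(\alpha+\beta)\ge c_*m-\gamma K$.

*Proof:* See Appendix D. ■

*Proof of Theorem 1, Part 1:* Write $\epsilon=\epsilon_K$. Lemma 3, applied to $\pm x$, shows that $W$ and $H$ have rank $K$. So every competing NMF is $(WA)(A^{-1}H)$ for some invertible $A$.

Let $x_k$ be the columns of $A$, scaled so that $\mathbf 1^Tx_k=1$. Let $y_k$ be the rows of $A^{-1}$, and put $s_k=\mathbf 1^Ty_k>0$. Then
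$$\sum_ks_k=\mathbf 1^TAA^{-1}\mathbf 1=K.\tag{2}$$

*Most components barely move.* Take $\hat x,\hat y\in\Delta$ within $\epsilon$ of $x_k$ and $y_k/s_k$. Since $x_k\cdot y_k=1$, we have $|\hat x\cdot\hat y-1/s_k|\le3\epsilon$. Hence $s_k\ge1-3\epsilon$, and
$$\theta:=1-\hat x\cdot\hat y\le|s_k-1|+3\epsilon.$$
If $i$ is the largest coordinate of $\hat x$, then $\hat x_i\ge1-\theta$ and $\hat y_i\ge1-2\theta$. So $x_k$ and $y_k$ are both within $C(|s_k-1|+\epsilon)$ of $e_i$.

Consider the $k$ for which $|s_k-1|$ is below a small constant. Their indices $i$ are distinct, because $x_k\cdot y_l=0$ for $k\ne l$. Reorder the components so that $i=k$ for all of them. Then every $k$ satisfies
$$n_k:=\|x_k-e_k\|+\|y_k-e_k\|+|s_k-1|\le C(s_k-1)+C'\epsilon.\tag{3}$$
For the remaining $k$, this follows from $\|x_k\|\le2$ and $\|y_k\|\le2s_k$.

By (2) and (3), $N:=\sum_kn_k\le C\epsilon K$. We must show that $N=0$, so suppose that $N>0$. Let $\mathcal E=\{k:n_k>\sqrt\epsilon\}$. Then $|\mathcal E|\le C\sqrt\epsilon K$, and
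$$s_k-1\ge c\,n_k\qquad(k\in\mathcal E).\tag{4}$$

*The non-linear term has simple structure.* Put
$$D=A+A^{-1}-2\,\mathrm{Id}=-\sum_k(x_k-e_k)(y_k-e_k)^T.$$
The terms with $n_k\le\epsilon^{1/4}$ have total nuclear norm at most $\epsilon^{1/4}N$. The number $r$ of other terms is at most $\epsilon^{-1/4}N$.

Let $D'$ be the block of $D$ on $\mathcal E^c\times\mathcal E^c$. The first expression for $D$ gives $\|D'\|_F\le2\epsilon^{1/4}\sqrt N$. Treating the $r$ largest singular values separately, we get
$$\|D'\|_*\le\sqrt r\,\|D'\|_F+\epsilon^{1/4}N\le3\epsilon^{1/8}N.\tag{5}$$

*Rigidity.* For $k\notin\mathcal E$, let $X_k$ and $Y_k$ be $x_k$ and $y_k$ with coordinate $k$ set to zero. Let $\alpha_k=\mathbf 1^TX_k$ and $\beta_k=\mathbf 1^TY_k$. For $k\in\mathcal E$, set all four to zero. This quadruple is admissible.

For $k\notin\mathcal E$ put $\rho_k=(x_k-e_k)\cdot(y_k-e_k)$, so that $|\rho_k|\le\sqrt\epsilon\,n_k$. From $\mathbf 1^Tx_k=x_k\cdot y_k=1$ we obtain
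$$A_{kk}-1=-\alpha_k,\qquad (A^{-1})_{kk}-1=\alpha_k-\rho_k,\qquad s_k-1=\alpha_k+\beta_k-\rho_k.\tag{6}$$
Consequently
$$n_k/4\le\|X_k\|+\|Y_k\|+|\alpha_k|+|\beta_k|\le2n_k.$$

The matrix $X+Y$ is the sum of three pieces: the off-diagonal part of $D'$, the rows of $X$ in $\mathcal E$, and the columns of $Y$ in $\mathcal E$. Deleting the diagonal at most doubles a nuclear norm. So, by (5), the quadruple multiplied by $K/(2N)$ satisfies the hypotheses of Proposition 1 for large $K$. Together with (2), (4) and (6), this gives
$$0=\sum_k(s_k-1)\ge c\sum_{k\in\mathcal E}n_k+\frac{c_*}4\sum_{k\notin\mathcal E}n_k-2\gamma N-\sqrt\epsilon\,N.$$
The right side is positive for small $\gamma$, a contradiction. Since $\gamma$ can be arbitrarily small, uniqueness holds w.h.p. ■

### C. Below the Boundary

**Proposition 2:** Let $\delta<1$. There is $\gamma>0$ such that w.h.p. some admissible quadruple $(A,-A,\alpha,\beta)$ satisfies
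$$A\mathbf 1=A^T\mathbf 1=0,\qquad\|\alpha\|+\|\beta\|\le C\sqrt K,\qquad\mathbf 1^T(\alpha+\beta)\le-\gamma K.$$

*Proof:* See Appendix E. ■

*Proof of Theorem 1, Part 2:* It suffices to find $B$ such that $WB$ is positive at every zero of $W$ and $BH$ is negative at every zero of $H$. Then $W(\mathrm{Id}+sB)$ and $(\mathrm{Id}+sB)^{-1}H$ are strictly positive for small $s>0$.

Suppose that no such $B$ exists. Gordan's theorem of the alternative gives non-negative weights, not all zero, such that
$$\sum_k\sum_{i\in\mathcal Z_k}\lambda_{ik}\,w_i\cdot B_{:,k}=\sum_k\sum_{j\in\mathcal Z_k'}\lambda'_{jk}\,w'_j\cdot B_{k,:}\quad\text{for all }B.\tag{7}$$
Put $T_k=\sum_i\lambda_{ik}$ and $T'_k=\sum_j\lambda'_{jk}$. Normalize so that $\|T\|^2+\|T'\|^2=2K$.

Take $B=\mathbf 1v^T/K$ for a unit vector $v\perp\mathbf 1$. By Lemma 1(2), the left side of (7) is $T\cdot v+o(\sqrt K)$ and the right side is $o(\sqrt K)$. So $T$ is within $o(\sqrt K)$ of a multiple of $\mathbf 1$, and by symmetry so is $T'$. The choice $B=\mathbf 1\mathbf 1^T/K$ shows that the two multiples agree up to $o(1)$. Hence
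$$\|T-\mathbf 1\|+\|T'-\mathbf 1\|=o(\sqrt K).$$

Now take $B=A$ from Proposition 2. Its row and column sums vanish, so the left side of (7) is at least $-T\cdot\alpha$ and the right side is at most $T'\cdot\beta$. Thus
$$0\le T\cdot\alpha+T'\cdot\beta\le-\gamma K+o(K),$$
a contradiction. ■

## VI. Conclusion

For the random factors of Definition 2, and away from one curve, uniqueness of NMF is decided by two zero counts and the ratio of two coefficients of variation. The rule of $K$ zeros per component suggested by [2] is one point of that curve. The other points describe how zeros can be traded between the factors.

The behavior on the curve and the exact boundary at a fixed density remain open. So does uniqueness for bounded entry laws, where only Lemma 3 fails to apply. The results concern uniqueness and do not provide an algorithm for finding the factors.

## Appendix A: Proof of Lemma 1

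Truncation at $\log^2K$ alters no entry, except with probability smaller than any power of $1/K$. It moves the means by an equally small amount. So Property 1 bounds each $n\times d$ matrix below with entry variance $v$ by $C\sqrt{v(n+d)}+\log^3K$, with an equally small failure probability.

*Statement 1.* Chernoff's bound controls $|\mathcal Z_k|$. Condition on $\mathcal Z_k$. Outside column $k$, the matrices $G_k$, $\tilde G_k$ and $G_k-\tilde G_k$ have independent centered entries, of variances $O(1)$, $O(1)$ and $O(p)$. Column $k$ has norm $O(\sqrt K)$.

*Statement 2.* By truncation and Hoeffding's inequality, w.h.p. every row of $W$ has $o(K)$ zeros, and
$$|\mathbf 1^Tg_i|\le K^{2/3},\qquad\|g_i\|^2\le CK,\qquad|g_i\cdot g_l|\le K^{2/3}\quad(i\ne l).$$
Fix $\tau>0$ and let $\|v\|=1$. If $n$ rows have $|g_i\cdot v|>\tau\sqrt K$, their Gram matrix gives $n\tau^2K\le CK+nK^{2/3}$. So $n\le2C/\tau^2$, and these rows meet only $o(K)$ of the sets $\mathcal Z_k$. The sum in question is therefore at most $\tau^2K^2+o(K^2)$. Let $\tau\to0$.

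*Statement 3.* Split the entries of the $I\times d$ matrix at magnitude $M=C\log L$ and center both parts. The large part has variance at most $C/L$, so its squared norm is at most $C(d+I/L)$.

The small part has squared norm at most $CI$. For a unit vector $y$, at most $s=\min(I,\lceil CI/L^2\rceil)$ of its rows therefore have a product with $y$ of magnitude above $L$. By Property 1 and a union bound, all its submatrices with $s$ rows have squared norm at most
$$C(d+s)+CM^2\big(s\log(eI/s)+\log K\big)\le C(d+I/L).$$
Adding the two contributions proves the claim.

*Statement 4.* Pair up the columns of $G_k$ in $\mathcal R$, and let $B$ consist of the differences within pairs. Its entries are i.i.d. and centered, and $\|B\|\le C\sqrt K$. For a fixed unit vector $\lambda$, the Paley–Zygmund and Chernoff inequalities give $\|B^T\lambda\|\ge c\sqrt{\epsilon K}$ with probability $1-e^{-c\epsilon K}$.

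Let $s=\lceil c'\epsilon^2K\rceil$, with $c'$ small. The $s$-sparse unit vectors have a net of mesh $c'\sqrt\epsilon$ with at most $e^{c\epsilon K/2}$ points. So the lower bound extends to all of them, with half the constant. Deleting the $s$ largest entries of any $\lambda$ leaves a vector of norm at most $\|\lambda\|_1/\sqrt s$. Hence all $\lambda$ satisfy
$$\sqrt K\|\lambda\|\le C\epsilon^{-1/2}\|B^T\lambda\|+C\epsilon^{-3/2}\|\lambda\|_1.$$
Put $\rho=C\epsilon^{-1/2}\|r_+\|/\sqrt K$. The minimax theorem gives
$$\min_{\|z\|\le\rho}\max_i(r-Bz)_i=\max_{\lambda\ge0,\ \mathbf 1^T\lambda=1}\big(\lambda\cdot r-\rho\|B^T\lambda\|\big)\le C\epsilon^{-3/2}\frac{\|r_+\|}{\sqrt K}.$$
For a minimizing $z$, let $x$ have the entries $\pm z_l$ on the $l$-th pair. ■

## Appendix B: Proof of Lemma 2

Condition on the values and fix $\vartheta>0$. For $s\in[0,1]$, form a loss $\mathcal H_s$ in which each original term $(i,k)$ is present with probability $sp$, and each $k$ also has Poisson$((1-s)pI)$ fresh terms. Treat the primed terms likewise. Then $\mathcal H_1=\mathcal H$ and $\mathcal H_0=\hat{\mathcal H}$.

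Let $F(s)=\mathbb E\log\sum_{\mathcal P}e^{-\vartheta\mathcal H_s}$. Write $\langle\cdot\rangle$ for the average over $\mathcal P$ with weights proportional to $e^{-\vartheta\mathcal H_s}$. Then
$$F'(s)=pI\sum_k\mathbb E\Big[\frac1I\sum_i\log\langle e^{-\vartheta\ell_{ik}}\rangle_{-}-\log\langle e^{-\vartheta\ell_k^{\rm new}}\rangle\Big]+\text{primed terms}.$$
Here $\ell_{ik}$ is the term $(i,k)$, $\ell^{\rm new}_k$ is one more fresh term, and $\langle\cdot\rangle_-$ omits $(i,k)$.

The two averages $\langle\cdot\rangle_-$ and $\langle\cdot\rangle$ coincide with probability at least $1-p$, and the logarithms are bounded by $\vartheta M$. Replacing the first by the second therefore costs $O(\vartheta MpK^2)=o(K^2)$.

Put $\psi=1-e^{-\vartheta\ell}$, and expand
$$\log\langle e^{-\vartheta\ell}\rangle=-\sum_{n\ge1}\frac{\langle\psi\rangle^n}{n}.$$
The series converges uniformly. Its $n$-th power is an average, over $n$ elements of $\mathcal P$, of functions
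$$g\mapsto\prod_{r\le n}\psi\big(-g\cdot X_k^{(r)}-\alpha_k^{(r)}\big).$$
Since $\psi$ is non-decreasing with values in $[0,1]$, each such function is a mixture of indicators of intersections of $n$ half-spaces. By Property 3, its average over the $\tilde g_i$ is uniformly within $o(1)$ of its expectation.

The coordinates in $\Omega$ add the same independent shift to all $n$ arguments. All other coefficients are $O(K^{-1/2})$, and the function is bounded and Lipschitz in its $n$ arguments. By Lindeberg's replacement argument, making those other coordinates Gaussian changes the expectation by $o(1)$, uniformly.

Hence $F(1)-F(0)=o(K^2)$. Finally, $-\vartheta^{-1}\log\sum_{\mathcal P}e^{-\vartheta\mathcal H_s}$ is within $C_1K^2/\vartheta$ of $\min_{\mathcal P}\mathcal H_s$. Let $\vartheta\to\infty$ slowly. ■

## Appendix C: Proof of Lemma 3

By Property 3, w.h.p. every $x$ with $Wx\ge0$ has $\Pr\{w\cdot x<0\}=o(1)$, uniformly, where $w$ is a fresh row. It therefore suffices to prove the conclusion along a subsequence of any sequence of unit vectors $x$ with this property.

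Put $s=\mathbf 1^Tx$, so that $w\cdot x=s+g\cdot x$. Chebyshev's inequality shows that $s$ is bounded below. If $s\to\infty$, then $\|x/s-\mathbf 1/K\|\to0$ and we are done.

Otherwise, sort the coordinates by decreasing magnitude and pass to a subsequence with $s\to s_\infty$ and $x_l\to y_l$ for each $l$. We have $(g-\tilde g)\cdot x\to0$ in mean square. The central limit theorem for the small coordinates shows that $w\cdot x$ converges in law to
$$s_\infty+\sum_ly_l(\xi_l-1)+\sigma_1\sqrt{1-\|y\|^2}\,Z,$$
with independent terms. This limit is almost surely non-negative. So the Gaussian term is absent, which means that $\|y\|=1$ and $x\to y$ in $\ell_2$.

Taking conditional expectations gives $s_\infty+\sum_{l\le n}y_l(\xi_l-1)\ge0$ almost surely, for each $n$. The support of $\mu_1$ is unbounded, so $y\ge0$. It contains $0$, so $\sum_ly_l\le s_\infty$, and in particular $s_\infty\ge1$. Take the first $K$ coordinates of $y/s_\infty$ and spread the missing mass evenly. This gives a point of $\Delta$ within $o(1)$ of $x/s$. ■

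## Appendix D: Proof of Proposition 1

### A. The Set $\mathcal D_\eta$ Is Small

Let $\Gamma$ be one of two $K\times K$ matrices. The first is a standard Gaussian matrix divided by $\sqrt K$. The second has the columns $K^{-1}\sum_{i\in\mathcal Z_k}\pm\tilde g_i$, with independent signs for all pairs $(i,k)$. We claim that
$$\mathbb E\sup_{U\in\mathcal D_\eta}\langle\Gamma,U\rangle\le C\eta^{1/4}K.\tag{8}$$
By Hölder's inequality, the supremum is at most
$$K\big(\eta\|\Gamma\|+(\eta K)^{1/4}\max_v\|v\|_4\big),$$
where $v$ runs over the rows and columns of $\Gamma$. It suffices to show that $\|\Gamma\|$ and $\max_vK\|v\|_4^4$ have bounded expectations. We treat the second matrix, the Gaussian case being standard.

The signed $I\times K$ zero pattern has expected norm $O(\sqrt K)$, by the first part of Property 1. The second part then gives $\mathbb E\|\Gamma\|\le C$.

Given the signed pattern, the entries of a column of $\sqrt K\,\Gamma$ are independent, with eighth moments at most $C\max_k(|\mathcal Z_k|/K)^4$. Given the values, the entries of a row are independent, with eighth moments at most $C\max_lI^{-1}\sum_i\tilde g_{il}^8$ by Rosenthal's inequality. In either case, call this bound $m_8$. It satisfies $\mathbb Em_8\le C$.

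Each $K\|v\|_4^4$ has conditional mean at most $\sqrt{m_8}$ and conditional variance at most $m_8/K$. The maximum of $K$ such variables has conditional mean at most $2\sqrt{m_8}$. This proves (8).

### B. Structured Perturbations

Define
$$\phi_k(x)=\frac{\|G_kx\|_1-3|\mathbf 1^TG_kx|}{2|\mathcal Z_k|}.$$
The maximum of a list of numbers is at least its mean plus half its mean absolute deviation. So admissibility implies $\alpha_k\ge\phi_k(X_k)$. By Lemma 1(1), $\phi_k$ is $C$-Lipschitz, and in particular
$$\alpha_k\ge-C\|X_k\|.\tag{9}$$

We claim that there is $c_0>0$ with the following property. For small $\eta$, with probability at least $1-\gamma$, all $U\in5\mathcal D_\eta$ with zero diagonal and $\|U\|_{\rm c}\le K$ satisfy
$$\sum_k\phi_k(U_{:,k})\ge c_0\|U\|_{\rm c}-\gamma K.\tag{10}$$

Replacing $G_k$ by $\tilde G_k$ and $|\mathcal Z_k|$ by $pI$ costs $o(K)$. Now condition on the values. The mean of $\|\tilde G_kx\|_1/(pI)$ is $I^{-1}\sum_i|\tilde g_i\cdot x|$. W.h.p. this is at least $c\|x\|$ for all $x$, by Paley–Zygmund and Property 3. The mean of $\mathbf 1^T\tilde G_kx/(pI)$ is $o(\|x\|)$, since $I^{-1}\sum_i\tilde g_i$ has expected squared norm $O(K/I)$.

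It remains to bound the deviations from these means. Consider the sums
$$\frac1{pI}\sum_k\|\tilde G_kU_{:,k}\|_1\qquad\text{and}\qquad\frac1{pI}\sum_k\pm\mathbf 1^T\tilde G_kU_{:,k},$$
where the arbitrary signs can be absorbed into $U$. By symmetrization, contraction and (8), their largest deviations have expectation at most $C\eta^{1/4}K$. Markov's inequality gives (10).

### C. Flat Perturbations

*Choice of weights.* Let $t$ be the minimizer in (1), and put
$$f_1(z)=(z-t/\sigma_1)_+/\sigma_1,\qquad f_2(z)=(z+t/\sigma_2)_+/\sigma_2.$$
Stationarity says that $a\,\mathbb Ef_1(Z)=b\,\mathbb Ef_2(Z)$. Call this number $\omega$. Define
$$R_1=a\sigma_1\mathbb E[Zf_1(Z)]>0,\qquad\tau_1^2=a\sigma_1^2\,\mathbb Ef_1(Z)^2,$$
and define $R_2,\tau_2$ likewise. Then $R_1=a\,u(t/\sigma_1)+t\omega$ and $R_2=b\,u(-t/\sigma_2)-t\omega$. Thus
$$R:=R_1+R_2=\delta>\sqrt\delta=\sqrt{\tau_1^2+\tau_2^2}=:\tau.$$

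Truncate $f_1$ and $f_2$ at a high level, rescale one slightly to keep $a\,\mathbb Ef_1=b\,\mathbb Ef_2$, and divide both by a common constant. We may then assume $0\le f_1,f_2\le1$ and still $R>\tau$, with $\omega,R_r,\tau_r$ redefined accordingly. Put
$$c_1=(1-\tau/R)\min(R_1,R_2)/\omega.$$

*Decomposition.* Given $\gamma$, choose constants in this order: $\eta$ small, $L=1/\eta$, $M$ large, $\zeta\le\eta$ small, and $\eta_1\le\eta$ small.

Call a column of $X$ *heavy* if its norm exceeds $L$. There are at most $\eta K$ heavy columns. Write $X=X^h+X^s+X^f$. Here $X^h$ holds the heavy columns, $X^s$ holds the other entries of magnitude above $L/\sqrt{\eta_1K}$, and $X^f$ holds the rest. Let $\alpha^\circ$ be $\alpha$ with its heavy entries set to zero. Decompose $Y$ by rows in the same way, and define $\beta^\circ$ accordingly.

The matrix $X^h$ is the restriction of $(X+Y)-Y$ to the heavy columns, so $X^h\in4\mathcal D_\eta$. Each column of $X^s$ has at most $\eta_1K$ non-zero entries, so $X^s\in\mathcal D_\eta$. The same holds for $Y$, and hence $X^f+Y^f\in13\mathcal D_\eta$.

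Put $F=\|X^f\|_{\rm c}+\|Y^f\|_{\rm r}$. We claim that w.h.p. every quadruple in the proposition satisfies
$$\mathbf 1^T(\alpha^\circ+\beta^\circ)\ge c_1F-\gamma K.\tag{11}$$

*Discretization.* Suppose that (11) fails. Consider the admissible quadruple $(X^s+X^f,Y^s+Y^f,\alpha^\circ,\beta^\circ)$. Round its matrix entries toward zero to multiples of $\zeta/\sqrt K$, and its allowances up to multiples of $\zeta$. By Lemma 1(1), the result has loss
$$\mathcal H\le C\zeta K^2+o(K^2).\tag{12}$$
Keeping the same names, the rounded quadruple also has these properties:

- its columns, respectively rows, have norm at most $L$;
- $X^f$ and $Y^f$ vanish on the supports of $X^s$ and $Y^s$, and have entries of magnitude at most $L/\sqrt{\eta_1K}$;
- $X^f+Y^f\in15\mathcal D_\eta$;
- the allowances are at least $-CL$ and have total $\ell_1$ norm at most $3K$;
- $\mathbf 1^T(\alpha^\circ+\beta^\circ)\le c_1F-\gamma K/2$.

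Counting supports, and then lattice points in a ball, bounds the number of possible rounded pairs $(X^s,Y^s)$ by
$$\exp\Big(2\eta_1K^2\log\frac{CL}{\zeta\eta_1^{3/2}}\Big).\tag{13}$$
Fix one pair, let $\Omega,\Omega'$ be its supports, and let $\mathcal P$ consist of all rounded quadruples with this pair and the listed properties. Lemma 2 applies to $\mathcal P$.

*The Gaussian bound.* In $\hat{\mathcal H}$, replace $\ell(y)$ by $y_+$. The allowances are at least $-CL$ and $M$ is large. So a term with inner product $y$ changes by at most $2y^2/M$, and the expected minimum changes by at most $CL^2K^2/M$.

Write $y_+=\max_{0\le\lambda\le1}\lambda y$. Condition on the Poisson counts and the non-Gaussian coordinates, and apply Property 2 with $x_k$ running over the $2K$ vectors $\sigma_1X^f_k$ and $\sigma_2Y^f_k$. The terms containing $\nu_k$ are $O(LK^{3/2})$.

In the process $V$, choose $\lambda_k=f_1(z_k)$ entrywise for the columns, and use $f_2$ for the rows. The contribution of $X^s$ and $Y^s$ is then constant on $\mathcal P$ and has mean zero. The quantities $z_k^T\lambda_k$, $\mathbf 1^T\lambda_k$ and $\|\lambda_k\|^2$ are within $o(K)$ of their means, uniformly in $k$, by a fourth-moment bound. Up to an expected error $o(K^2)$, what remains is
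$$K\big[R_1\|X^f\|_{\rm c}+R_2\|Y^f\|_{\rm r}-\omega\mathbf 1^T(\alpha^\circ+\beta^\circ)\big]+\sqrt K\big[\tau_1\langle h,X^f\rangle+\tau_2\langle h',Y^f\rangle\big],\tag{14}$$
where $h$ and $h'$ are independent standard Gaussian matrices.

The second bracket in (14) equals
$$\langle\tau_1h-\tau_2h',X^f\rangle+\tau_2\langle h',X^f+Y^f\rangle.$$
All columns of $\tau_1h-\tau_2h'$ have norm $(\tau+o(1))\sqrt K$. By (8), the second term of (14) is therefore at least $-\tau K\|X^f\|_{\rm c}$, up to an expected error $(C\eta^{1/4}+o(1))K^2$ that is uniform on $\mathcal P$. By symmetry, the same holds with $\|Y^f\|_{\rm r}$.

Average these two bounds with weights $R_1/R$ and $R_2/R$. Up to the errors, (14) is then at least
$$\omega K\big[c_1F-\mathbf 1^T(\alpha^\circ+\beta^\circ)\big]\ge\omega\gamma K^2/2.$$
Consequently
$$\mathbb E\min_{\mathcal P}\hat{\mathcal H}\ge\big(\omega\gamma/2-C\eta^{1/4}-CL^2/M-o(1)\big)K^2\ge\omega\gamma K^2/3.$$

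*Transfer.* By Lemma 2 and Property 4, the conditional probability that $\min_{\mathcal P}\mathcal H\le\omega\gamma K^2/8$ is at most $e^{-c\gamma^2K^2/M^2}$. This exponent does not depend on $\eta_1$, so it beats the count (13) when $\eta_1$ is small. The union bound then contradicts (12), which proves (11).

### D. Combining the Bounds

Let $\Sigma=\mathbf 1^T(\alpha+\beta)$ and $n=\|X\|_{\rm c}+\|Y\|_{\rm r}$. Applying (10) to $X^h$ and $Y^h$, and adding (11), gives
$$\Sigma\ge c_1F-3\gamma K.$$
Applying (10) to $X-X^f$ and $Y-Y^f$, and using the Lipschitz bound on $\phi_k$, gives
$$\Sigma\ge c_0n-CF-2\gamma K.$$
Finally, (9) gives
$$\Sigma\ge m-Cn.$$
None of $c_0,c_1,C$ depends on $\gamma$. The convex combination that cancels $F$ and $n$ yields $\Sigma\ge c_*m-3\gamma K$. The probability is at least $1-2\gamma-o(1)$. Replace $\gamma$ by $\gamma/3$. ■

## Appendix E: Proof of Proposition 2

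For a quadruple $(A,-A,\alpha,\beta)$, the *violation* of column $k$ is the vector $(-G_kA_{:,k}-\alpha_k\mathbf 1)_+$. The violation of row $k$ is $(G'_kA_{k,:}^T-\beta_k\mathbf 1)_+$. The *defect* is $K^{-1}$ times the sum of the squared norms of all violations. Call $A$ *centered* if its row and column sums vanish.

We first make the defect $o(K)$, and then remove it entirely.

### A. An Approximate Solution

**Lemma 4:** Suppose that $a\,u(t_1/\sigma_1)+b\,u(t_2/\sigma_2)<1$. W.h.p. some centered $A$ has defect $o(K)$ for $\alpha=t_1\mathbf 1$ and $\beta=t_2\mathbf 1$.

*Proof:* Choose $\rho<1$ and positive $x_1,x_2$ with $x_1^2+x_2^2=1$ such that
$$\rho^2x_1^2>a\,u(t_1/\sigma_1),\qquad\rho^2x_2^2>b\,u(t_2/\sigma_2).$$
Choose an odd function $\chi$, bounded by some $L_0$, with $\mathbb E\chi(Z)^2=1$ and $\mathbb E[Z\chi(Z)]\ge\rho$. Let $\mathcal A$ be the convex set defined by
$$|A_{kl}|\le L_0/\sqrt K,\qquad\|A\mathbf 1\|\le K^{3/4},\qquad\|A^T\mathbf 1\|\le K^{3/4}.$$

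*Gaussian constraints.* Use the fresh constraints of $\hat{\mathcal H}$, with $\Omega=\Omega'=\emptyset$ and $M=1$. Minimize over $\mathcal A$ the sum of the norms of the $2K$ violations. Each norm is a maximum over $\lambda_k\ge0$ with $\|\lambda_k\|\le1$. Exchange minimum and maximum by convexity, and apply the second inequality of Property 2.

Up to $O(K)$, the expected optimum is at most the expectation of
$$\sum_k\Big(\big\|(\sigma_1\|A_{:,k}\|z_k-t_1\mathbf 1)_+\big\|+\sigma_1h_{:,k}\cdot A_{:,k}\Big)_++\text{row terms},\tag{15}$$
for any choice of $A\in\mathcal A$ depending on the Gaussian matrices $h,h'$.

Take $A=-\chi(x_1h+x_2h')/\sqrt K$, entrywise. This lies in $\mathcal A$ w.h.p.; when it does not, take $A=0$. After division by $\sqrt K$, the quantity inside each outer bracket of (15) has bounded second moment. It converges in probability to a number that is at most
$$\sigma_1\big(\sqrt{a\,u(t_1/\sigma_1)}-\rho x_1\big)<0.$$
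The row terms behave likewise. So (15) has expectation $o(K^{3/2})$, and Cauchy–Schwarz gives $\mathbb E\min_{\mathcal A}\hat{\mathcal H}=o(K^2)$.

*Actual constraints.* Let $\mathcal P$ consist of the elements of $\mathcal A$ rounded toward zero to multiples of $\zeta/\sqrt K$. Rounding adds at most $C\zeta K^2$ to the expected minimum. By Lemma 2, w.h.p. the conditional expectation of $\min_{\mathcal P}\mathcal H$ is at most $C\zeta K^2$.

Draw $A\in\mathcal P$ with probability proportional to $e^{-\vartheta\mathcal H}$, and write $\langle\cdot\rangle$ for the corresponding average. Then $\langle\mathcal H\rangle\le\min\mathcal H+\vartheta^{-1}\log|\mathcal P|$. So $\mathbb E\langle\mathcal H\rangle\le C\zeta K^2$ for large $\vartheta$. All expectations here are conditional on the values.

The bounded loss does not control large violations, so we treat them separately. Put $y_{ik}=-\tilde g_i\cdot A_{:,k}$ and $f(y)=(y-LL_0)_+^2$, with $L$ large. Adding the term $(i,k)$ to $\mathcal H$ reweights $\mathcal P$ by a non-increasing function of $y_{ik}$. By Chebyshev's association inequality, this cannot increase $\langle f(y_{ik})\rangle$. Hence
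$$\mathbb E\big[1\{i\in\mathcal Z_k\}\langle f(y_{ik})\rangle\big]\le\frac p{1-p}\,\mathbb E\langle f(y_{ik})\rangle.$$
By Lemma 1(3), the sum over $i$ is at most $CL_0^2K(p+1/L)$. The same holds for the rows. Moreover,
$$(y-t_1)_+^2\le2f(y)+8L^2L_0^2\,\ell(y-t_1).$$
So the expected defect, computed with $\tilde g$ in place of $g$, is at most
$$CL_0^2K(p+q+1/L+L^2\zeta).$$

By Lemma 1(1), returning to $g$ changes the square root of the defect by $o(\sqrt K)$. Projecting $A$ onto the centered matrices moves it by at most $\zeta\sqrt K+2K^{1/4}$ in Frobenius norm. This changes the square root of the defect by at most $C$ times as much. Take $L$ large and then $\zeta$ small, and apply Markov's inequality. ■

### B. Exact Repair

Since $\delta<1$, there are $t_1,t_2$ with $t_1+t_2<0$, and an arbitrarily small $\epsilon>0$, such that
$$a\,u(t_1/\sigma_1)+b\,u(t_2/\sigma_2)<1-4\epsilon.$$
Apply Lemma 4 to the submodel formed by a set $P_0=Q_0$ of $\lfloor(1-4\epsilon)K\rfloor$ components. Extend $A,\alpha,\beta$ by zeros. The resulting $A$ is centered and depends only on those components. Its defect is $V_0=o(K)$ w.h.p.

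We use the remaining components to absorb the violations. Let $n=\lceil\log_2K\rceil$, $\epsilon_0=1$, and $\epsilon_s=\epsilon/s^2$ for $s\ge1$. Among the unused indices choose disjoint sets $P_s,Q_s$, for $1\le s\le n$, each of even size $d_s=\epsilon_sK+O(1)$.

At the start of stage $s$, only the columns in $Q_{s-1}$ and the rows in $P_{s-1}$ have violations. Call the defect $V_{s-1}$. The stage has four steps.

1. Repair each column in $Q_{s-1}$ by Lemma 1(4), using new entries in the rows $P_s$. Raise its allowance by the amount stated there.
2. Repair each row in $P_{s-1}$ in the same way, using new entries in the columns $Q_s$.
3. Let $r$ hold the resulting row sums on $P_s$, and $r'$ the column sums on $Q_s$. Each repair has sum zero, so $\mathbf 1^Tr=\mathbf 1^Tr'=0$. Set the block $P_s\times Q_s$ equal to $-(r\mathbf 1^T+\mathbf 1r'^T)/d_s$. The matrix is centered again.
4. Give each column in $Q_s$ and each row in $P_s$ an allowance equal to $\epsilon_s^{-2}$ times its norm.

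Stop if an instance of Lemma 1(3) or 1(4) that is needed fails. This has total probability $o(1)$. After stopping, count all the quantities below as zero.

By Lemma 1(4) and Cauchy–Schwarz, the entries created in stage $s$ have sum of squares
$$F_s\le C\epsilon_{s-1}\epsilon_s^{-2}V_{s-1}.$$
Their construction has not used the columns $Q_s$ of $W$ or the rows $P_s$ of $H$. The zero sets that constrain the new columns and rows are therefore independent of everything used so far.

A new column $y$ is supported on $P_{s-1}\cup P_s$. By Lemma 1(3), its violation has conditional expected squared norm at most
$$p\sum_{i\le I}\big(|g_i\cdot y|-\epsilon_s^{-2}\|y\|\big)_+^2\le CK\big(p\epsilon_{s-1}+\epsilon_s^2\big)\|y\|^2.$$
The same holds for the new rows. For $s\ge2$ we have $\epsilon_{s-1}\le4\epsilon_s$. So, conditionally on the initial submodel,
$$\mathbb EV_s\le C(p+q+\epsilon)\,\mathbb EV_{s-1}\le\tfrac12\mathbb EV_{s-1}.$$
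Also $\mathbb EV_1\le C_\epsilon V_0$, where $C_\epsilon$ does not depend on $K$.

After stage $n$, raise the allowance of each row or column that is still violated by the norm of its violation. The quadruple is now admissible. Each allowance has been raised at most twice, and the squares of all the increments add up to at most
$$\sum_{s=1}^n\big(C\epsilon_s^{-3}V_{s-1}+2\epsilon_s^{-4}F_s\big)+KV_n.$$
The conditional expectation of this sum is at most $C'_\epsilon V_0$, because $2^{-s}$ outweighs every power of $s$ and $2^{-n}\le1/K$.

Thus w.h.p. the allowances have moved by $o(\sqrt K)$ in Euclidean norm. It follows that $\|\alpha\|+\|\beta\|\le C\sqrt K$ and
$$\mathbf 1^T(\alpha+\beta)=(1-4\epsilon)(t_1+t_2)K+o(K),$$
which is at most $-\gamma K$ for some $\gamma>0$. ■

## References

[1] D. D. Lee and H. S. Seung, "Learning the parts of objects by non-negative matrix factorization," *Nature*, vol. 401, 1999.

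[2] K. Huang, N. D. Sidiropoulos, and A. Swami, "Non-negative matrix factorization revisited: Uniqueness and algorithm for symmetric decomposition," *IEEE Trans. Signal Process.*, vol. 62, 2014.

[3] X. Fu, K. Huang, N. D. Sidiropoulos, and W.-K. Ma, "Nonnegative matrix factorization for signal and data analytics: Identifiability, algorithms, and applications," *IEEE Signal Process. Mag.*, vol. 36, 2019.

[4] D. L. Donoho and V. C. Stodden, "When does non-negative matrix factorization give a correct decomposition into parts?," in *Proc. NIPS*, 2003.

[5] H. Laurberg, M. G. Christensen, M. D. Plumbley, L. K. Hansen, and S. H. Jensen, "Theorems on positive data: On the uniqueness of NMF," *Comput. Intell. Neurosci.*, 2008.

[6] N. Gillis and R. Luce, "Checking the sufficiently scattered condition using a global non-convex optimization software," arXiv:2402.06019, 2024.

[7] X. Fu, K. Huang, and N. D. Sidiropoulos, "On identifiability of nonnegative matrix factorization," *IEEE Signal Process. Lett.*, vol. 25, 2018.

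[8] R. Krone and K. Kubjas, "Uniqueness of nonnegative matrix factorizations by rigidity theory," *SIAM J. Matrix Anal. Appl.*, vol. 42, 2021.

[9] T. M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," *IEEE Trans. Electron. Comput.*, vol. 14, 1965.

[10] D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, vol. 22, 2009.

[11] E. J. Candès and P. Sur, "The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression," *Ann. Statist.*, vol. 48, 2020.

[12] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, vol. 50, 1985.

[13] C. Thrampoulidis, S. Oymak, and B. Hassibi, "Regularized linear regression: A precise analysis of the estimation error," in *Proc. COLT*, 2015.

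[14] S. Oymak and J. A. Tropp, "Universality laws for randomized dimension reduction, with applications," *Inf. Inference*, vol. 7, 2018.

[15] A. Montanari and B. Saeed, "Universality of empirical risk minimization," in *Proc. COLT*, 2022.

[16] S. Franz and M. Leone, "Replica bounds for optimization problems and diluted spin systems," *J. Stat. Phys.*, vol. 111, 2003.

[17] Y. Lyubarskii and R. Vershynin, "Uncertainty principles and vector quantization," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[18] P. Wojtaszczyk, "Stability and instance optimality for Gaussian measurements in compressed sensing," *Found. Comput. Math.*, vol. 10, 2010.

[19] A. S. Bandeira and R. van Handel, "Sharp nonasymptotic bounds on the norm of random matrices with independent entries," *Ann. Probab.*, vol. 44, 2016.

[20] R. Vershynin, "Spectral norm of products of random and deterministic matrices," *Probab. Theory Relat. Fields*, vol. 150, 2011.

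[21] V. N. Vapnik and A. Y. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory Probab. Appl.*, vol. 16, 1971.

[22] C. McDiarmid, "Concentration," in *Probabilistic Methods for Algorithmic Discrete Mathematics*. Springer, 1998.

[23] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.
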